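# Optimal Network Formation without Type Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who pairs workers or students usually tries to learn their latent types. Her goal, however, is an optimal network, and this paper asks how much data that goal requires. We use the batched weighted stochastic block model of Xu and Zhou (2025), with equal workloads, finitely many outcomes and unknown parameters. For generic parameters, a first batch of $\lambda n\log n$ pairs suffices to form an exactly optimal network on $n$ agents if $2\lambda\Gamma>1$, and no policy succeeds if $2\lambda\Gamma<1$. The constant $\Gamma$ is an explicit minimum of pairwise Chernoff, three-way Chernoff and Kullback–Leibler divergences.

This threshold can lie below the sample size needed to recover the types by an arbitrarily large factor. Matching on posterior mean output attains it in polynomial time. We also find the threshold of Thompson sampling and determine when it is strictly worse. The same constant governs long horizons: with $T$ batches and $D$ tasks per agent, optimal regret is asymptotic to $\frac{\Delta}{2\Gamma}\,n\log^{(T-1)}D$, where $\Delta$ is the loss per pair under random matching. Finally, we find the threshold for every two-type model, including a degenerate case in which a further constant appears.

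## 1 Introduction

A manager who assigns two-person teams sees how each team performs, but not what kind of worker each member is. Xu and Zhou (2025) model this situation with a weighted stochastic block model (WSBM) whose graph the manager chooses in batches, subject to workload limits. Their algorithm estimates the types from a batch of order $n\log n$ pairs, draws a type for each agent, and solves a maximum-weight matching problem. At this sample size, exact recovery of types in block models has a sharp threshold. But the manager needs only a network that produces as much as an oracle's. *How large must the first batch be for the next network to be optimal, and must the types be recovered on the way?*

A small example shows why the two goals differ. Suppose that experts outnumber novices and that a network is optimal whenever no two novices work together. A worker with an ambiguous record need never be classified, since she can be placed with experts. What the manager must avoid is the rare novice who looks like a typical expert. That is a much rarer event than ambiguity. It cannot be avoided by hedging, because a positive fraction of the workforce must partner the novices.

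We turn this observation into a formula for any number of types. The oracle's linear program determines which types are optimal partners. From this relation we define a constant $\Gamma$ and prove three results.

- A first batch with $d$ tasks per agent reduces the loss per pair to $e^{-d(\Gamma+o(1))}$, and no policy does better. An exactly optimal network becomes attainable at $d=(\log n)/\Gamma$ (Theorem 1).
- Thompson sampling of types has its threshold at a pairwise Chernoff information, below which the types cannot be recovered either. That threshold is strictly higher precisely when every hardest pair of types has an optimal partner in common (Theorem 2).
- For each fixed number of batches, $\Gamma$ determines the leading constant of the optimal regret (Theorem 3).

These results hold for almost every parameter value. Theorem 4 settles the only nontrivial two-type case that they exclude.

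#### Related literature

Xu and Zhou (2025) evaluate their policy by simulation. Their sequel (Xu and Zhou, 2026) shows that regret per interaction vanishes as batches grow. We determine the optimal exponential rate in our setting, and use no theorem from either paper.

Exact recovery thresholds are due to Abbe, Bandeira and Hall (2016), Mossel, Neeman and Sly (2016), and Abbe and Sandon (2015). Jog and Loh (2015) and Yun and Proutiere (2016) treat weighted models. Our estimation step follows the pilot-and-refine scheme of this literature. Its target, however, is a partition, whereas many different networks are optimal and a policy may exploit that freedom.

For a single decision based on repeated signals, Moscarini and Smith (2002) obtain a Chernoff rate. Park and Lee (2026) show that the general rate is the smallest Chernoff information among minimal sets of states with no common optimal action. The multivariate divergence involved is studied by Mishra, Nussbaum and Wilde (2024). The two Chernoff terms in $\Gamma$ have this form. They are not the whole answer here, because partners are scarce and of unknown type. In the example above, both terms are infinite.

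Johari, Kamble and Kanoria (2021) match workers of unknown type to jobs of known type, with known payoffs and no batch constraint. We borrow their use of shadow prices and their observation that only some mislabelings are costly. Johari et al. (2018), Eichhorn, Banerjee and Kempe (2022), and Giraud et al. (2019) study sequential pairing with two types. For batched bandits see Perchet et al. (2016). Iterated logarithms are familiar in learning with few rounds (Agarwal et al., 2017); our contribution there is the exact constant for network formation.

Section 2 sets up the problem and Section 3 describes the policy. Section 4 states the asymptotic results, Section 5 treats two and three types, and Section 6 concludes. Proofs are in Appendix A.

## 2 The Network Formation Problem

### 2.1 Setup

There are $n$ agents with independent types $Z_i\in\{1,\dots,K\}$, where $K\ge2$ and $\mathbb P(Z_i=a)=\pi_a>0$. A *network with workload $d$* is a simple $d$-regular graph on the agents. Workloads are even, which avoids parity obstructions. This is the agent-level problem of Xu and Zhou (2025, Section 5.2) with equal workload bounds and no clipping.

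Given the types, each edge $ij$ of each batch yields an independent outcome $Y_{ij}$ with law $p_{Z_iZ_j}$. The laws $p_{ab}=p_{ba}$ are strictly positive on a finite set $\mathcal Y\subset\mathbb R$ and have means $\theta_{ab}$. They do not vary with $n$. The *loss* of a network $M$ is

$$L(M)=\max_{M'}\sum_{ij\in M'}\theta_{Z_iZ_j}-\sum_{ij\in M}\theta_{Z_iZ_j},$$

where $M'$ ranges over networks with the same workload. We call $M$ *optimal* if $L(M)=0$.

A *policy* chooses each network from the earlier networks, their outcomes and independent randomization. Except in Section 4.3, there are two batches: a network $G$ with workload $d$, followed by a network $M$ with workload $k$. Our impossibility results allow the policy to know $(\pi,p)$. The policy of Section 3 knows only $K$.

For an agent of type $a$, the type of a first-batch partner and the resulting outcome have joint law $\mu_a(b,y)=\pi_b\,p_{ab}(y)$.

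**Assumption 1 (Distinct Types).** The laws $\mu_1,\dots,\mu_K$ are distinct.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or the workloads. An event has *overwhelming probability* if it fails with probability $O(e^{-c\sqrt n})$. One such event is $\mathcal A$, on which every type count $n_a$ is within $n^{3/4}$ of $\pi_an$.

### 2.2 Optimal Partners

The oracle's population problem and its dual are

$$\max\Big\{\sum_{a,b}\psi_{ab}\theta_{ab}:\ \psi=\psi^\top\ge0,\ \sum_b\psi_{ab}=\pi_a\Big\},\qquad \min\Big\{2\sum_a\pi_au_a:\ u_a+u_b\ge\theta_{ab}\Big\}.$$

**Assumption 2 (Nondegeneracy).** These programs have unique solutions $\psi^*$ and $u$.

This can fail only if some basis has a zero basic variable or a zero nonbasic reduced cost. It therefore holds for $(\pi,\theta)$ outside finitely many hyperplanes.

Let $s_{ab}=u_a+u_b-\theta_{ab}\ge0$. The *partner graph* $H$ on the types has an edge $ab$, possibly a loop, when $s_{ab}=0$. Write $N(a)=\{b:ab\in H\}$. A set $S$ of types has a *common partner* if $S\subseteq N(b)$ for some $b$. Let $e_a$ be the unit vectors of $\mathbb R^K$.

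**Proposition 1.** *Let Assumption 2 hold.*

*(i) $H$ is the support of $\psi^*$, and the vectors $e_a+e_b$, $ab\in H$, form a basis of $\mathbb R^K$. Each component of $H$ has exactly one cycle, which is odd (a loop has length one). Small changes in $(\pi,\theta)$ leave $H$ unchanged and change $s$ continuously.*

*(ii) The minimal sets with no common partner are the pairs with $N(a)\cap N(a')=\emptyset$ and the triangles of $H$.*

*(iii) There is $\delta>0$ with the following property. Partition the agents into sets $V_1,\dots,V_K,U_1,\dots,U_K$ with $\big||V_a|-\pi_an\big|\le\delta n$ and $\sum_a|U_a|\le\delta n$. For every even $k\le\delta n$, there is a network with workload $k$ in which:*

- *agents in $U_b$ are joined only to $V_b$;*
- *each agent in $V_b$ has at most $\lceil k|U_b|/|V_b|\rceil$ neighbors in $U_b$;*
- *every other edge joins $V_a$ to $V_b$ for some $ab\in H$.*

A network with workload $k$ has expected output $k\sum_iu_{Z_i}-\sum_{ij\in M}s_{Z_iZ_j}$ given the types. Apply part (iii) to the true types. On $\mathcal A$, for large $n$ and $k\le\delta n$, this gives

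$$L(M)=\sum_{ij\in M}s_{Z_iZ_j}.\tag{2.1}$$

Thus a network is optimal exactly when all its type pairs lie in $H$.

## 3 Estimation and Matching

Let $d\le n^{1/4}$ be large and put $h=2\lfloor\sqrt d/2\rfloor$. Fix a simple $h$-regular graph $G_0$ whose adjacency matrix satisfies

$$\|A_0-(h/n)\mathbf 1\mathbf 1^\top\|\le C\sqrt h.\tag{3.1}$$

A uniformly random $h$-regular graph has this property with probability tending to one whenever $h=O(n^{2/3})$ (Cook, Goldstein and Johnson, 2018, Theorem 1.1).

**Algorithm 1: Posterior Mean (PM) Matching**

- *Step 1: First Network.* Let $G_1$ be a uniformly relabeled copy of a fixed $(d-h-2)$-regular graph. Add edges to $G_0\cup G_1$ to obtain a network $G$ with workload $d$. Observe its outcomes.
- *Step 2: Pilot Estimates.* For $y\in\mathcal Y$, put $A^y_{ij}=\mathbb 1\{ij\in G_0,\,Y_{ij}=y\}$. Let $\hat P^y$ be a best rank-$K$ approximation of $(n/h)A^y$. Cluster the rows of the concatenated matrix $[\hat P^y]_y$ by a constant-factor approximation to $K$-means, obtaining labels $\hat Z_i$. Let $\hat\pi$ be the label shares. Let $\hat p_{ab}$ be the empirical outcome law on the edges of $G_0$ labeled $ab$, and let $\hat\theta_{ab}$ be its mean.
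- *Step 3: Beliefs.* Set $q_i(a)\propto\hat\pi_a\prod_{j:\,ij\in G}\hat p_{a\hat Z_j}(Y_{ij})$.
- *Step 4: Matching.* Choose a network $M$ with workload $k$ that maximizes $\sum_{ij\in M}\sum_{a,b}q_i(a)q_j(b)\hat\theta_{ab}$.

Undefined quantities may be set arbitrarily. Step 4 is a maximum-weight $k$-factor problem, so given $G_0$ the algorithm runs in polynomial time. It is the natural Bayes rule, and we claim no novelty for the rule itself.

The next result compares $q_i$ with the belief of an observer who knows the parameters and every other agent's type:

$$\omega_i(a)\propto\pi_a\prod_{j:\,ij\in G}p_{aZ_j}(Y_{ij}).\tag{3.2}$$

**Proposition 2.** *Let Assumption 1 hold and let $d\to\infty$ with $d\le n^{1/4}$. Then Step 1 is feasible. There are numbers $\varepsilon_n\to0$ and an event $\mathcal P\subseteq\mathcal A$ of overwhelming probability on which the following hold, after relabeling the estimated types.*

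*(i) The estimates $\hat\pi$ and $\hat p$ are within $\varepsilon_n$ of $\pi$ and $p$.*

*(ii) Call agent $i$ accurate if $|\log(q_i(a)/\omega_i(a))|\le\varepsilon_nd$ for all $a$. The number $X$ of inaccurate agents is at most $\varepsilon_nn$. Moreover, $\mathbb E[X\mathbb 1_{\mathcal P}]\le ne^{-d/\varepsilon_n}$.*

## 4 Asymptotic Results

### 4.1 The Threshold for an Optimal Network

The Chernoff information of a set $S$ of types is

$$\mathrm{Ch}(S)=\min_Q\max_{a\in S}\mathrm{KL}(Q\|\mu_a)=\max_t\Big\{-\log\sum_{b,y}\prod_{a\in S}\mu_a(b,y)^{t_a}\Big\},$$

where $t$ ranges over probability vectors on $S$. With $\min\emptyset=\infty$, define

$$\Gamma=\min\Big\{\min_{N(a)\cap N(a')=\emptyset}\mathrm{Ch}(a,a'),\ \ \min_{\text{triangles }S\text{ of }H}\mathrm{Ch}(S),\ \ \min_{N(a)\not\subseteq N(a')}\mathrm{KL}(\mu_a\|\mu_{a'})\Big\}.\tag{4.1}$$

Since $H$ has no isolated vertex and only $K$ edges, the sets $N(a)$ are not all equal. Hence $0<\Gamma<\infty$ under Assumptions 1–2. The threshold appears in the sparse regime of Xu and Zhou (2025).

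**Assumption 3 (Sparse Batches).** The number $m=nd/2$ of first-batch pairs satisfies $m/(n\log n)\to\lambda\in(0,\infty)$, and $2\le k\le n^{o(1)}$.

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) Suppose that $d\to\infty$ and $2\le d,k\le n^{1/4}$. The smallest value of $\mathbb EL(M)$ over all policies is $nk\,e^{-d(\Gamma+o(1))}$, and PM matching attains this rate.*

*(ii) Let Assumption 3 hold. If $2\lambda\Gamma>1$, PM matching forms an optimal network with probability tending to one. If $2\lambda\Gamma<1$, then for every policy and every $\varepsilon>0$,*

$$\mathbb P\big(L(M)\ge n^{1-2\lambda\Gamma-\varepsilon}\big)\to1.$$

The first two terms of (4.1) come from agents whose records leave open a set of types with no common partner. By Proposition 1(ii), sets of more than three types never need to be considered. The third term comes from the workload constraint. Suppose that $b$ is an optimal partner for $a$ but not for $a'$. A positive fraction of all pairs must join apparent $a$'s to $b$'s. So the policy fails if many agents of type $a'$ have records typical of type $a$.

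### 4.2 Comparison with Thompson Sampling and Type Recovery

*Thompson matching* keeps Steps 1–3 and draws $\tilde Z_i\sim q_i$ independently. It then picks uniformly among the networks that maximize $\sum_{ij\in M}\hat\theta_{\tilde Z_i\tilde Z_j}$. This is the decision step of the Hybrid Greedy-Thompson algorithm of Xu and Zhou (2025), with random tie-breaking. Define

$$\Gamma_0=\min_{N(a)\ne N(a')}\mathrm{Ch}(a,a').$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) The probability that Thompson matching forms an optimal network tends to one if $2\lambda\Gamma_0>1$, and to zero if $2\lambda\Gamma_0<1$.*

*(ii) If $2\lambda\Gamma_0<1$, then for every first network and every estimator, the probability of recovering all types up to relabeling tends to zero.*

*(iii) We have $\Gamma\ge\Gamma_0$. Equality holds if and only if some pair attaining $\Gamma_0$ has no common partner.*

In the window $1/\Gamma<2\lambda<1/\Gamma_0$, the decision maker can form an optimal network although she cannot recover the types. Thompson matching fails throughout this window.

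### 4.3 Regret across Batches

Now let each agent perform $D$ tasks over $T$ batches. The decision maker fixes even workloads with $d_1+\dots+d_T=D$ in advance, and chooses networks $M_1,\dots,M_T$ adaptively. Let $R_T$ be the infimum of $\sum_t\mathbb EL(M_t)$ over schedules and policies. The loss per pair under random matching is

$$\Delta=\sum_{a,b}(\psi^*_{ab}-\pi_a\pi_b)\theta_{ab}=\sum_{a,b}\pi_a\pi_bs_{ab}>0.$$

Later networks give each agent only a few types of partner, so we add a second generic condition.

**Assumption 4 (Informative Partners).** For each $b$, the laws $p_{1b},\dots,p_{Kb}$ are distinct.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold. Fix $T\ge2$ and let $D\to\infty$ with $D\le n^{1/4}$. Writing $\log^{(j)}$ for the $j$-fold iterated logarithm,*

$$R_T=(1+o(1))\,\frac{\Delta}{2\Gamma}\,n\log^{(T-1)}D.$$

The policy in the proof uses the true parameters only to set its workloads and one cutoff. For comparison, with equal batch sizes the first batch alone costs about $\Delta nD/(2T)$.

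## 5 Examples

If $2\theta_{ab}<\theta_{aa}+\theta_{bb}$ for all $a\ne b$, then $H$ consists of loops and $\Gamma=\Gamma_0$. Both simulation designs of Xu and Zhou (2025) are of this kind. The gap appears only when optimal networks mix types.

### 5.1 Case of $K=2$

Put $\sigma=\theta_{11}+\theta_{22}-2\theta_{12}$ and label the types so that $\pi_1\ge\pi_2$. If $\sigma=0$, every network is optimal. Otherwise Assumption 1 holds automatically. If $\sigma>0$, then $\Gamma=\mathrm{Ch}(1,2)$. If $\sigma<0$ and $\pi_1>\pi_2$, then $H=\{11,12\}$, so

$$\Gamma=\mathrm{KL}(\mu_1\|\mu_2),\qquad\Gamma_0=\mathrm{Ch}(1,2).$$

The ratio $\Gamma/\Gamma_0$ is unbounded. Take binary outcomes with $\theta_{11}=\theta_{12}=1/2$ and let $\theta_{22}\to0$. Then $\Gamma\to\infty$, while $\Gamma_0\le-\log\pi_1$.

In the remaining case, $\sigma<0$ and $\pi_1=\pi_2$, the dual solution is not unique. The realized majority has a surplus of order $\sqrt n$, and only that many of its members can be left in doubt. This selects a point on the error trade-off curve of Hoeffding (1965):

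$$\Gamma_1=\min_Q\max\{2\,\mathrm{KL}(Q\|\mu_1),\ \mathrm{KL}(Q\|\mu_2)\}.$$

Define $\Gamma_2$ by exchanging the types.

**Theorem 4.** *Let $K=2$, $\sigma<0$ and $\pi=(1/2,1/2)$. Let Assumption 3 hold with $2\lambda\Gamma_1\neq1$ and $2\lambda\Gamma_2\ne1$. The largest probability of forming an optimal network converges to*

$$\tfrac12\mathbb 1\{2\lambda\Gamma_1>1\}+\tfrac12\mathbb 1\{2\lambda\Gamma_2>1\},$$

*and PM matching attains this limit.*

For binary outcomes with $\theta_{11}=\theta_{22}=0.3$ and $\theta_{12}=0.7$, the formulas give the following workloads.

| Goal | Required $d/\log n$ |
|---|---|
| Recover all types | at least 11.47 |
| Optimal network, equal shares | 8.36 |
| Optimal network, any unequal shares | 2.95 |

### 5.2 Case of $K=3$

Take equal shares and binary outcomes, with success probability $0.3$ within types and $0.7$ across types. Then $H$ is a triangle, and any two types have the third as a common partner. Taking $Q=\mu_1$ shows that $\mathrm{Ch}(1,2,3)$ is at most the common value of the KL terms. Hence

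$$\Gamma=\mathrm{Ch}(1,2,3)=-\log\big(0.3^{1/3}0.7^{2/3}+0.7^{1/3}0.3^{2/3}\big).$$

PM matching needs $d\approx12.95\log n$, and Thompson matching needs $d\approx17.46\log n$. Each of the three terms in (4.1) can therefore be the binding one.

## 6 Conclusion

Forming an optimal network can take much less data than recovering the types. The amount is determined by the oracle's partner graph through the constant $\Gamma$, which also fixes optimal regret. To attain it, it suffices to give the matching problem posterior mean outputs in place of sampled types. We have not treated degenerate programs with $K\ge3$, unequal workloads, repeated pairs within a batch, or continuous outcomes. Theorem 4 shows that degeneracy can change the answer.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Proof of Part (i).* A solvable linear program has a strictly complementary pair of solutions (Goldman and Tucker, 1956). By uniqueness, $H$ is therefore the support of $\psi^*$.

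A linear dependence among the vectors $e_a+e_b$, $ab\in H$, would let us perturb $\psi^*$ into a second optimal plan. A nonzero vector orthogonal to all of them would let us perturb $u$ into a second dual solution. So they form a basis. Each component of $H$ then has as many edges as vertices and is not bipartite, which gives the claim about cycles.

The equations on $H$ determine $\psi^*$ and $u$ continuously in $(\pi,\theta)$. The strict inequalities $\psi^*>0$ on $H$ and $s>0$ off $H$ persist under small changes. ∎

*Proof of Part (ii).* Two distinct types $a,a'$ cannot have two distinct common partners $b,b'$. Otherwise

$$(e_a+e_b)+(e_{a'}+e_{b'})=(e_a+e_{b'})+(e_{a'}+e_b)$$

would be a nontrivial dependence.

Let $S=\{a_1,\dots,a_r\}$ be minimal with no common partner. Then $r\ge2$. Suppose that $r\ge3$, and choose $b_j$ adjacent to all of $S$ except $a_j$. The $b_j$ are distinct. If $r\ge4$, then $a_1$ and $a_2$ share $b_3$ and $b_4$, so $r=3$.

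The edge lists $(a_1b_3,\,a_2b_1,\,a_3b_2)$ and $(a_2b_3,\,a_3b_1,\,a_1b_2)$ have the same vector sum, so they agree as multisets. The edge $a_1b_3$ can only equal $a_3b_1$, whence $b_1=a_1$ and $b_3=a_3$. Similarly $b_2=a_2$, so $S$ is a triangle.

Conversely, a common partner of a triangle would create a second cycle in its component, while any two of its vertices have the third as a common partner. ∎

*Proof of Part (iii).* Solve

$$\sum_{ab\in H}m_{ab}(e_a+e_b)=k\sum_a(|V_a|-|U_a|)e_a.$$

The solution is positive for small $\delta$, by part (i). It is also integral. Removing leaves one at a time keeps the right side even, and each unknown on an odd cycle is half of an alternating sum of its entries.

The set $V_a$ needs $k|U_a|$ edge ends toward $U_a$, $m_{ab}$ toward each other $V_b$, and $2m_{aa}$ inside itself, where $m_{ab}=0$ off $H$. List these $k|V_a|$ ends kind by kind and deal them cyclically to the agents of $V_a$. Each agent receives $k$ ends, and within a kind the degrees differ by at most one.

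For small $\delta$ we have $k<\min_a|V_a|$, so each kind has a simple graph with the required number of edges (bipartite when it joins two sets). One that minimizes the sum of squared degrees has degrees differing by at most one on each side. Relabel it to match the dealt degrees, and take the union over kinds. ∎

### A.2 Proof of Proposition 2

*Feasibility.* All degrees in $G_0\cup G_1$ are at most $d-2$. Add edges until the vertices of degree below $d$ are pairwise adjacent. If any remain, parity gives two such vertices $v,w$, with $v=w$ allowed if it lacks two edges.

Since $n>2(d^2+1)$, some vertex $x$ is at distance at least three from both. It has degree $d$, so it lies on an added edge $xx'$. Replace $xx'$ by $vx$ and $wx'$. This increases the number of edges, so repetition ends in a $d$-regular simple graph.

*Proof of Part (i).* Put $P^y_{ij}=p_{Z_iZ_j}(y)$ and $F^y=A^y-(h/n)P^y$. For sets of agents $S,S'$, the quantity $\mathbf 1_S^\top A^y\mathbf 1_{S'}$ is, given $Z$, a sum of $nh/2$ independent terms in $[0,2]$. By (3.1), applied type by type, its mean is $(h/n)\mathbf 1_S^\top P^y\mathbf 1_{S'}+O(n\sqrt h)$. Hoeffding's inequality and a union bound show that, with probability $1-O(e^{-n})$,

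$$|\mathbf 1_S^\top F^y\mathbf 1_{S'}|\le Cn\sqrt h\qquad\text{for all }S,S',y.\tag{A.1}$$

Let $\mathcal P$ be the intersection of this event with $\mathcal A$. On $\mathcal P$,

$$|\mathbf 1_S^\top F^y\mathbf 1_{S'}|\le Ch^{3/4}\sqrt{|S||S'|}.$$

This follows from (A.1) when $\sqrt{|S||S'|}\ge nh^{-1/4}$. Otherwise it follows from (3.1) and $|F^y_{ij}|\le(A_0)_{ij}+h/n$.

We use Lemma 3.3 of Bilu and Linial (2006). Let a symmetric matrix $F$ have absolute row sums at most $r$ and diagonal entries at most $\alpha\le r$ in absolute value. Suppose that $|\mathbf 1_S^\top F\mathbf 1_{S'}|\le\alpha\sqrt{|S||S'|}$ for disjoint $S,S'$. Then $\|F\|\le C\alpha(1+\log(r/\alpha))$.

With $r=2h$ this gives $\|F^y\|\le Ch^{3/4}\log h$. Since $P^y$ has rank at most $K$,

$$\|\hat P^y-P^y\|_{\mathrm F}^2\le8K(n/h)^2\|F^y\|^2\le Cn^2h^{-1/2}\log^2h.$$

The rest is the standard $K$-means argument (Lei and Rinaldo, 2015). The matrix $[P^y]_y$ has $K$ distinct rows, which are at least $c\sqrt n$ apart by Assumption 1. The fitted $K$-means matrix is therefore within squared Frobenius distance $Cn^2h^{-1/2}\log^2h$ of it. So all but $\eta n$ fitted rows are less than $c\sqrt n/2$ from the true ones, where $\eta=Ch^{-1/2}\log^2h\to0$.

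Among these rows, different types use different centers, and there are only $K$ centers. Hence at most $\eta n$ pilot labels are wrong after relabeling. Applying (A.1) to the estimated classes proves part (i). ∎

*Proof of Part (ii).* Put $\gamma=(\log(1/\eta))^{-1/2}$. An agent with at most $\gamma d$ mislabeled neighbors in $G_1$ has at most $\gamma d+h+2=o(d)$ in $G$. By part (i) and positivity of $p$, she is accurate if $\varepsilon_n\to0$ slowly enough. Double counting gives $X\le\eta n/\gamma=o(n)$.

The event $\mathcal P$ and the pilot labels are independent of $G_1$. Given them, an agent has more than $\gamma d$ mislabeled $G_1$-neighbors with probability at most $2^d(2\eta)^{\gamma d}=e^{-d(1/\gamma-O(1))}$. ∎

### A.3 Proof of Theorem 1

We first record facts that hold for any first network with $d\to\infty$ and $d\le n^{1/4}$. They do not use Assumption 2.

Let the *record* $Q_i$ be the empirical law of $(Z_j,Y_{ij})$ over the neighbors $j$ of $i$. Given $G$ and $Z_i=a$, it is the empirical law of $d$ independent draws from $\mu_a$. Also $\omega_i(a)=\mathbb P(Z_i=a\mid Q_i)$. By the method of types (Cover and Thomas, 2006, Chapter 11), there are $e^{o(d)}$ possible records, and uniformly over them

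$$\mathbb P(Z_i=a,\ Q_i=Q)=e^{-d\,\mathrm{KL}(Q\|\mu_a)+O(\log d)}.\tag{A.2}$$

Consequently,

$$\mathbb E\min_{a\in S}\omega_i(a)=\sum_Q\min_{a\in S}\mathbb P(Z_i=a,\ Q_i=Q)=e^{-d(\mathrm{Ch}(S)+o(1))}.\tag{A.3}$$

Let $\xi_i=f(Z_i,Q_i)\in[0,1]$. Given $G$, the variables $\xi_i,\xi_j$ are independent when $i,j$ are at distance at least three. The variance of their sum is thus at most $(d^2+1)n\mathbb E\xi_1$, so

$$\sum_i\xi_i=(1+o_P(1))\,n\mathbb E\xi_1\qquad\text{whenever }n\mathbb E\xi_1/d^2\to\infty.\tag{A.4}$$

Call $i$ *typical* if $\mathrm{KL}(Q_i\|\mu_{Z_i})\le d^{-1/2}$. A typical agent of type $a$ satisfies

$$\omega_i(a')=e^{-d(\mathrm{KL}(\mu_a\|\mu_{a'})+o(1))}\qquad(a'\ne a).\tag{A.5}$$

By (A.2), the expected number of atypical agents is $o(n)$. Generate the outcomes from independent uniform variables. Changing one type changes this number by at most $d+1$, and changing one uniform variable changes it by at most two. By the bounded differences inequality, for each fixed $\delta'>0$, at most $\delta'n$ agents are atypical with overwhelming probability.

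Call an edge $ij$ *bad* if $Z_iZ_j\notin H$, and let $B(M)$ count the bad edges of $M$. Define

$$w_{ij}=\sum_{(a,b):\,ab\notin H}\omega_i(a)\omega_j(b),\qquad W(M)=\sum_{ij\in M}w_{ij}.$$

**Lemma 1.** *Let $H$ be any fixed set of type pairs. For every policy, every $\ell\ge0$ and every $x>0$:*

*(a) $c\,\mathbb EW\le\mathbb EB\le C\,\mathbb EW$;*

*(b) $\mathbb P(B\le\ell,\ W\ge x)\le C(\ell+2k)/x$;*

*(c) $\mathbb P(B\ge1,\ W\le x)\le Cx$.*

*Proof.* For a pair $e=ij$, let $\mathcal G_e$ be generated by the first-batch data, the policy's randomization and all types except $Z_i,Z_j$. The network $M$ is $\mathcal G_e$-measurable. At most one outcome involves both $i$ and $j$, so Bayes' formula gives

$$c\,w_e\le\mathbb P(e\text{ is bad}\mid\mathcal G_e)\le C\,w_e.$$

Summing over $e\in M$ proves (a).

Let $B_e$ count the bad edges of $M$ disjoint from $e$. It is $\mathcal G_e$-measurable and at most $B$. Hence

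$$\mathbb E[W\mathbb 1\{B\le\ell\}]\le C\,\mathbb E\,\#\{e\in M:\ e\text{ is bad},\ B_e\le\ell\}.$$

If the set on the right is nonempty, then $B\le\ell+2k$. Its size is therefore at most $\ell+2k$, which proves (b).

Let $W_e$ be the minimum of $W$ over the values of $(Z_i,Z_j)$, with the data, $M$ and the other types held fixed. It is $\mathcal G_e$-measurable, and $W/C\le W_e\le W$ by (3.2). Thus

$$\mathbb P(B\ge1,\ W\le x)\le\mathbb E\sum_{e\in M}\mathbb 1\{e\text{ is bad},\ W_e\le x\}\le C\,\mathbb E[W\mathbb 1\{W\le Cx\}],$$

which proves (c). ∎

**Lemma 2.** *Let $W_*$ be the minimum of $W$ over networks with workload $k$. For every first network, $\mathbb EW_*\ge nk\,e^{-d(\Gamma+o(1))}$. If Assumption 3 holds and $2\lambda\Gamma<1$, then $W_*\ge kn^{1-2\lambda\Gamma-o(1)}$ with probability tending to one.*

*Proof.* Suppose first that $\Gamma=\mathrm{Ch}(S)$ for a set $S$ with no common partner. Put $\xi_i=\min_{a\in S}\omega_i(a)$. Every $b$ has some $a\in S$ with $ab\notin H$, so $w_{ij}\ge\max(\xi_i,\xi_j)$. Hence $W_*\ge\frac k2\sum_i\xi_i$. Now apply (A.3) and (A.4).

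Otherwise $\Gamma=\mathrm{KL}(\mu_a\|\mu_{a'})$, with some $b\in N(a)\setminus N(a')$. On $\mathcal A$ and for large $n$, every network has at least $cnk$ edges that are bad or have true types $ab$. If not, a limit of empirical type-pair frequencies would be a feasible plan supported on $H$ with $\psi_{ab}=0$. That plan would be optimal and different from $\psi^*$.

With overwhelming probability, at least half of these edges have two typical ends. By (A.5), such an edge has $w_{ij}\ge1/2$ if it is bad. If $(Z_i,Z_j)=(a,b)$, it has $w_{ij}\ge\omega_i(a')\omega_j(b)=e^{-d(\Gamma+o(1))}$. ∎

For the upper bound, run Steps 1–3 and fix $\varepsilon\in(0,\Gamma)$. Compute the partner graph from $(\hat\pi,\hat\theta)$. On $\mathcal P$ it equals $H$ after relabeling. Define

$$V_a=\big\{i:\ q_i(a)>\tfrac12,\ \text{ and }q_i(a')\le e^{-d(\Gamma-\varepsilon)}\text{ whenever }N(a)\not\subseteq N(a')\big\}.\tag{A.6}$$

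Put each remaining agent in a set $U_b$ for which $q_i(N(b)^c)$ is smallest. Let $M^\circ$ be any network, chosen from the data and possibly at random, that has the properties in Proposition 1(iii) whenever that result applies.

**Lemma 3.** *For each fixed $\delta'>0$, with overwhelming probability at most $\delta'n$ agents $i$ lie outside $V_{Z_i}$. Both $M^\circ$ and the PM network satisfy $\mathbb EB\le nk\,e^{-d(\Gamma-\varepsilon-o(1))}$.*

*Proof.* By (A.5) and (4.1), every typical and accurate agent lies in $V_{Z_i}$. This proves the first claim. We may therefore assume that $\mathcal P$ holds and that Proposition 1(iii) applies. The complementary event contributes $O(nke^{-c\sqrt n})$ to $\mathbb EW$, which is negligible.

Define $\hat w_{ij}$ and $\hat W$ by replacing $\omega$ with $q$. Consider an edge $ij$ of $M^\circ$ with $j\in V_b$. If $a'b'\notin H$, then either $a'\notin N(b)$ or $N(b)\not\subseteq N(b')$. Hence

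$$\hat w_{ij}\le q_i(N(b)^c)+Ke^{-d(\Gamma-\varepsilon)}.$$

If $i\in V_a$, then $ab\in H$, and $a'\notin N(b)$ implies $N(a)\not\subseteq N(a')$. The first term is then also at most $Ke^{-d(\Gamma-\varepsilon)}$.

If $i\in U_b$, let $\tau_i=\max_S\min_{a\in S}q_i(a)$, where $S$ ranges over the sets in Proposition 1(ii). Put $\tau_i=0$ if there are none. The set $\{a:q_i(a)>\tau_i\}$ contains no such $S$, so it has a common partner. By the choice of $b$, we get $q_i(N(b)^c)\le K\tau_i$. Therefore

$$\hat W(M^\circ)\le Knk\,e^{-d(\Gamma-\varepsilon)}+Kk\sum_i\tau_i.$$

By Proposition 2 and (A.3), $\mathbb E[\mathbb 1_{\mathcal P}\sum_i\tau_i]\le ne^{-d(\Gamma-o(1))}$.

By Proposition 1(i), $\hat\theta_{ab}=\hat u_a+\hat u_b-\hat s_{ab}$, where $\hat s$ vanishes on $H$ and lies in $[c,C]$ elsewhere. The terms in $\hat u$ have the same total in every network with workload $k$. So the PM network minimizes $\sum_{ij\in M}q_i^\top\hat s\,q_j$, and its value of $\hat W$ is at most $C\hat W(M^\circ)$.

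Finally, every network satisfies $W\le e^{2\varepsilon_nd}\hat W+kX$. Take expectations and apply Proposition 2(ii) and Lemma 1(a). ∎

*Proof of Part (i).* By (2.1), $cB\le L\le CB$ on $\mathcal A$, and the complement of $\mathcal A$ is negligible. Lemmas 1(a) and 2 give the lower bound. Lemma 3 gives the upper bound, since PM matching does not depend on $\varepsilon$. ∎

*Proof of Part (ii).* Here $d=(2\lambda+o(1))\log n$. If $2\lambda\Gamma>1$, Lemma 3 gives $\mathbb EB\to0$. If $2\lambda\Gamma<1$, we may assume $\varepsilon<1-2\lambda\Gamma$. Apply Lemmas 2 and 1(b) with $\ell=Cn^{1-2\lambda\Gamma-\varepsilon}$ and $x=kn^{1-2\lambda\Gamma-\varepsilon/2}$. ∎

### A.4 Proof of Theorem 2

Let the pair $a_1,a_2$ attain $\Gamma_0$.

*Proof of Part (i).* The most likely type under $\omega_i$ has probability at least $1/K$. Its partner set differs from $N(a_1)$ or from $N(a_2)$. Hence

$$\frac1K\min\{\omega_i(a_1),\omega_i(a_2)\}\le\sum_{N(a)\ne N(a')}\omega_i(a)\omega_i(a')\le\sum_{N(a)\ne N(a')}\min\{\omega_i(a),\omega_i(a')\}.$$

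Since $\omega_i(a')=\mathbb P(Z_i=a'\mid Q_i)$, (A.3) gives

$$\max_{N(a)\ne N(a')}\mathbb E[\mathbb 1\{Z_i=a'\}\,\omega_i(a)]=e^{-d(\Gamma_0+o(1))},\tag{A.7}$$

and the expectation is symmetric in $a,a'$.

With probability tending to one, all agents are accurate and all but $o(n)$ have $\tilde Z_i=Z_i$. By Proposition 1, the maximizing networks are then exactly those with $\tilde Z_i\tilde Z_j\in H$ on every edge.

If $2\lambda\Gamma_0>1$, then (A.7) shows that, with probability tending to one, $N(\tilde Z_i)=N(Z_i)$ for all $i$. No edge is then bad.

If $2\lambda\Gamma_0<1$, order a maximizing pair in (A.7) so that some $b$ lies in $N(a)\setminus N(a')$. By (A.4) and accuracy, $\sum_i\mathbb 1\{Z_i=a'\}q_i(a)\to\infty$ in probability. So does the size of $J=\{i:Z_i=a',\ \tilde Z_i=a\}$.

By the basis property, every maximizing network has at least $cnk$ edges with drawn labels $ab$. It therefore has at least $cn/2$ disjoint such edges. The law of the chosen network is unchanged by an independent uniform permutation within each drawn class.

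Apply this permutation, and first reveal one end labeled $a$ of each disjoint edge. With probability tending to one, some revealed agent is in $J$. The other end of the first such edge is uniform among at least $cn$ agents labeled $b$, of whom $o(n)$ have another type. That edge is bad with probability tending to one. ∎

*Proof of Part (ii).* For an estimator $\check Z$, put $\Sigma=\sum_i(1-\omega_i(\check Z_i))$. Then $\Sigma\ge\sum_i\min\{\omega_i(a_1),\omega_i(a_2)\}$, which tends to infinity in probability by (A.3) and (A.4). Conditioning on the data and the other types,

$$\mathbb E[\Sigma\,\mathbb 1\{\check Z=Z\}]\le\sum_i\mathbb P\big(\check Z_i\ne Z_i,\ \check Z_j=Z_j\text{ for all }j\ne i\big)\le1.$$

Hence $\mathbb P(\check Z=Z)\to0$. Apply this to each of the $K!$ relabelings. The argument needs only $2\lambda\,\mathrm{Ch}(a_1,a_2)<1$, and not Assumption 2. ∎

*Proof of Part (iii).* The first term of (4.1) is at least $\Gamma_0$, with equality exactly in the stated case. It remains to show that the other two terms are strictly larger.

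At $Q=\mu_a$, the maximum defining $\mathrm{Ch}(a,a')$ equals $\mathrm{KL}(\mu_a\|\mu_{a'})$. Moving $Q$ slightly toward $\mu_{a'}$ lowers it. So the third term exceeds $\Gamma_0$.

The types of a triangle $S$ carry no loops, so their partner sets are distinct and $\mathrm{Ch}(S)\ge\Gamma_0$. In case of equality, the minimizer $Q$ for $S$ would also be the minimizer for each of its three pairs. The unique minimizer for a pair is proportional to $\mu_a^t\mu_{a'}^{1-t}$ with $0<t<1$ (Cover and Thomas, 2006, Section 11.9). The three vectors $\log(\mu_a/Q)$, taken modulo constants, would then be nonzero and pairwise negative multiples of one another. This is impossible. ∎

### A.5 Proof of Theorem 3

Write $\ell_j=\log^{(j)}D$, with $\ell_0=D$, and $D_t=d_1+\dots+d_t$. The first network is independent of the types. By (2.1), its expected loss is $\Delta nd_1/2+o(1)$.

*Lower bound.* It suffices to consider policies with regret at most $Cn\ell_{T-1}$. Condition on the first $t-1$ batches and on all types except $Z_i,Z_j$. The policy's choices cancel from Bayes' formula, and at most $2D_{t-1}$ outcomes involve $i$ or $j$. So every value of $(Z_i,Z_j)$ has conditional probability at least $ce^{-CD_{t-1}}$. Hence

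$$\mathbb EL(M_t)\ge cnd_te^{-CD_{t-1}}-o(1),\qquad\text{and so}\qquad D_t\le C\ell_{T-1}e^{CD_{t-1}}.$$

Downward induction from $D_T=\ell_0$ gives $D_t\ge c\ell_{T-t}$ for every $t\ge1$. In particular $d_1\to\infty$. Since $d_1=O(\ell_{T-1})$, we also get $d_2\ge c\ell_{T-2}$.

Theorem 1(i) now gives $C\ell_{T-1}\ge\ell_{T-2}\,e^{-d_1(\Gamma+o(1))}$. Thus $d_1\ge(1-o(1))\ell_{T-1}/\Gamma$, and the first batch alone incurs the claimed loss.

*Upper bound.* Fix $\varepsilon\in(0,\Gamma/2)$ and a large constant $A$. Put

$$d_1=2\Big\lceil\frac{\ell_{T-1}}{2(\Gamma-2\varepsilon)}\Big\rceil,\qquad d_t=2\lceil A\ell_{T-t}\rceil\quad(1<t<T),$$

and give the remaining tasks to the last batch. Run Steps 1–3 in batch 1 and form the partition (A.6).

In each later batch, apply Proposition 1(iii) to the current partition and permute the agents uniformly within each $V_b$. Use any network if the proposition does not apply. After the batch, give agent $i$ a label $a$ that maximizes

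$$\sum_b\ \sum_{j\in V_b:\,ij\in M_t}\log\hat p_{ab}(Y_{ij}).\tag{A.8}$$

These labels define the next sets $V_a$, and the next sets $U_a$ are empty.

Call a partition *good* if at most $\delta'n$ agents $i$ lie outside $V_{Z_i}$. By Lemma 3, the first partition is good with overwhelming probability, and $\mathbb EL(M_2)=O(n)$. Now let $2\le t<T$. Condition on $Z$ and the past, and suppose that $\mathcal P$ holds and the current partition is good.

Each agent has at least $(1-C\delta')d_t-1$ neighbors in $\bigcup_bV_b$. Given her position, these neighbors are sampled uniformly without replacement within each $V_b$. Fix a small $\gamma>0$, and then choose $\delta'$ small. The probability that more than $\gamma d_t$ of these neighbors are mislabeled is at most $2^{d_t}(C\delta')^{\gamma d_t}\le e^{-d_t}$.

Outside that event, condition on $M_t$ and compare (A.8) at her true type with its value at any other type. The difference is a sum of independent bounded terms. Each correctly labeled neighbor contributes a mean of at least $c$, by Assumption 4 and Proposition 2(i). For small $\gamma$, the total mean is thus at least $cd_t/4$. Hoeffding's inequality shows that her new label is wrong with probability at most $Ce^{-cd_t}$, where $c$ does not depend on $A$.

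The number of wrong labels is a function of the $K$ permutations and of independent uniform variables attached to the edges of the unpermuted network. A transposition changes it by at most $2d_t+2$, and one uniform variable by at most two. Apply the bounded differences inequality, which also covers uniform permutations (McDiarmid, 1989). The next partition fails to be good with probability at most $e^{-cn/d_t^2}\le e^{-c\sqrt n}$.

When it is good, every bad edge of $M_{t+1}$ has a mislabeled end. So, for large $A$,

$$\mathbb EL(M_{t+1})\le Cnd_{t+1}e^{-cd_t}+o(1)=O(n).$$

Total regret is $\Delta nd_1/2+O(n)$. Let $\varepsilon\downarrow0$. ∎

### A.6 Proof of Theorem 4

Put $\kappa=2\lambda$ and $x_a(Q)=\mathrm{KL}(Q\|\mu_a)$.

Any set $I$ of agents with $k\le|I|\le n/2-k$ is independent in some network with workload $k$. Indeed, join $I$ to equally many other agents by a $k$-regular bipartite graph, and put a $k$-regular circulant on the rest.

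The event $\mathcal A_1=\mathcal A\cap\{n_1-n_2\ge\sqrt n/\log n\}$ has probability tending to $1/2$. Given the types, expected output is a constant plus $\sigma$ times the number of edges of type $22$. On $\mathcal A_1$, a network is therefore optimal exactly when it has no such edge. By symmetry it suffices to treat $\mathcal A_1$. We apply Lemma 1 with $H=\{11,12\}$, so that $w_{ij}=\omega_i(2)\omega_j(2)$.

*Case $\kappa\Gamma_1>1$.* Let $V=\{i:Z_i=1,\ x_1(Q_i)<\Gamma_1/2\}$. By the definition of $\Gamma_1$, every $i\in V$ has $x_2(Q_i)\ge\Gamma_1$. So (A.2) gives

$$\mathbb E\sum_{i\in V}\omega_i(2)\le n^{1-\kappa\Gamma_1+o(1)},\qquad\mathbb E(n_1-|V|)\le n^{1-\kappa\Gamma_1/2+o(1)}\le n^{1/2-c}.$$

On $\mathcal A_1$, outside an event of vanishing probability, $V^c$ is thus independent in some network. That network has $W\le k\sum_{i\in V}\omega_i(2)\le n^{-c}$.

On $\mathcal P$ the estimate of $\sigma$ is negative, so PM matching minimizes $\sum_{ij\in M}q_i(2)q_j(2)$. All agents are accurate with probability tending to one. The PM network then has $W\le n^{-c+o(1)}$, and Lemma 1(c) gives $\mathbb P(\mathcal A_1,\ B\ge1)\to0$.

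*Case $\kappa\Gamma_1<1$.* A minimizer $Q$ in the definition of $\Gamma_1$ satisfies $2x_1(Q)=x_2(Q)=\Gamma_1$. Otherwise, moving toward $\mu_1$ or $\mu_2$ would reduce the larger term. The minimizer for $\mathrm{Ch}(1,2)$ has $x_1=x_2>0$, so it does not minimize this problem. Hence $\Gamma_1<2\,\mathrm{Ch}(1,2)$.

Choose possible records $Q^{(n)}\to Q$ and define

$$J=\{i:Z_i=1,\ Q_i=Q^{(n)}\},\qquad J'=\{i:Z_i=2,\ \omega_i(2)\ge\tfrac12\}.$$

By (A.2) and (A.4), $|J|=n^{1-\kappa\Gamma_1/2+o(1)}$ with probability tending to one. Each member of $J$ has $\omega_i(2)=n^{-\kappa\Gamma_1/2+o(1)}$.

By (A.3), $\mathbb E(n_2-|J'|)\le n^{1-\kappa\,\mathrm{Ch}(1,2)+o(1)}$. Also $n_2=n/2+O_P(\sqrt n)$. Both errors are of smaller order than $|J|$, so $|J'|=n/2+o_P(|J|)$.

In any network, at most $k(n-|J|-|J'|)$ of the $k|J'|$ edge ends at $J'$ lead outside $J\cup J'$. So at least $(1-o_P(1))k|J|/2$ edges join $J'$ to $J\cup J'$. Each has $w_{ij}\ge n^{-\kappa\Gamma_1/2-o(1)}$. Thus $W\ge kn^{1-\kappa\Gamma_1-o(1)}$ with probability tending to one. Lemma 1(b) with $\ell=0$ gives $\mathbb P(B=0)\to0$ for every policy. ∎
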